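\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\Most}{\boldsymbol{\mathsf{M}}\,}
\newcommand{\All}{\boldsymbol{\mathsf{A}}\,}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ties}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}

\begin{document}

\title[The Complexity of Bounded Coherence]{Majority Logic with Bounded Coherence Is 2-NEXPTIME-Complete from Length Four On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
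\citet{MPb} proved that no finite part of their coherence scheme axiomatizes the measurable social decision frames. This note asks how hard it is to reason with such a finite part. Satisfiability in the Moss--Pedersen language is NP-complete over measurable frames, and also over frames that are coherent for sequences of at most three blocs. We prove that for every fixed $m\ge4$, satisfiability over the frames that are coherent up to length $m$ is 2-NEXPTIME-complete. The same holds for every finitely axiomatized class that contains the measurable frames and whose members are coherent up to length four. In each such class, some satisfiable sentences of length polynomial in $n$ require $2^n$ voters, whereas linearly many voters suffice over measurable frames. The construction uses a small council of heavy voters to impose exponentially many thresholds on a large electorate of light voters. The thresholds fix the weights of the light voters one digit at a time.
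\end{abstract}

\maketitle

\section{Introduction}

A social decision frame records which blocs of a finite electorate count as strict majorities. \citet{MPa} showed that these judgments come from a measure exactly when they are \emph{coherent}, a condition with one clause for each length of a sequence of blocs. They then showed that the clauses up to a fixed length never suffice \citep{MPb}. Each truncation of the scheme therefore has a logic of its own, strictly weaker than the logic of measure. In their paper the truncations serve as a step in a proof. Here we ask how hard it is to decide what follows from them.

Infinite schemes of this kind go back to \citet{KPS} and \citet{Scott}. Work on their truncations has mostly concerned the length of the first violation. \citet{TZ} made this length arbitrarily large for simple games, and \citet{Blanco} carried their construction over to frames. \citet{Han} has since shown that the least number of voters in a simple game whose shortest trade has length $q$ is asymptotic to $2\log q/\log\log q$.

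On the computational side, the full logics are well understood. \citet{FHM} proved that satisfiability for linear inequalities between probabilities is NP-complete, and that satisfiable formulas have small models. NP-completeness also holds for a range of additive comparative languages \citep{IIMM} and for comparisons governed by sets of measures \citep{HHI}. These upper bounds come from linear programming, which does not apply to a frame that no measure represents. For the truncations we know of no earlier lower bound beyond NP-hardness.

We determine their complexity. If coherence is required up to a fixed length $m\ge4$, satisfiability is complete for nondeterministic doubly exponential time. This is the bound that one gets by guessing the status of every bloc in an electorate of exponential size. The complexity is thus NP at length three, 2-NEXPTIME at every finite length from four on, and NP again for the whole scheme. Nor can other axioms help: as long as coherence up to length four is retained, every finite set of sound axioms gives the same complexity. The non-axiomatizability theorem of Moss and Pedersen follows, together with doubly exponential lower bounds on the lengths of proofs.

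The proof applies one construction at two scales. The construction stores a system of exponentially many equations in polynomially many voters, in such a way that any $m$ blocs still look measurable. To gain a second exponential we need an exponentially large electorate. The difficulty is that a short sentence mentions only a few of its blocs, and cannot even state directly that it has many voters. We overcome this by using the first copy of the construction to weigh the voters of the second.

Several ingredients are borrowed. Fixing weights whose ties form a controlled family, and then breaking those ties by hand, is the method of \citet{TZ} and \citet{MPb}. \citet{Han} controls such families with marker and slack coordinates, as we do. Writing constraints into the digits of weights comes from the reduction to the knapsack problem in \citet{Karp}. The rounding in Section~\ref{sec:weigh} is in the spirit of the cutting planes of \citet{Chvatal}, and it isolates voters as superimposed codes do \citep{KS}.

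We use the language of \citet{MPa} throughout. A term is a Boolean combination of predicates and denotes a bloc. A sentence is a Boolean combination of expressions $\All t$ (``everyone is in $t$'') and $\Most t$ (``$t$ is a majority''). A model is a frame with an interpretation of the predicates. A set $\Gamma$ of sentences \emph{axiomatizes} the class of frames in which its members hold under all interpretations. As usual, 2-NEXPTIME is the class of languages accepted nondeterministically in time $2^{2^{n^{O(1)}}}$, and completeness refers to polynomial-time many-one reductions.

\section{Frames, Bounded Coherence, and Satisfiability}

A \textbf{frame} is a pair $(W,\M)$, where $W$ is a non-empty finite set of voters and $\M\subseteq2^W$ is the family of majorities. A bloc $A\subseteq W$ is a \textbf{tie} if neither $A$ nor $W\setminus A$ is a majority. We write $\Ties$ for the family of ties.

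\begin{defn}[Bounded Coherence]
A frame is \textbf{$m$-coherent} if, for $1\le\ell\le m$ and all blocs $A_1,\dots,A_\ell$, the conditions
\[
\textup{(c1)}\ \ A_i\in\M\cup\Ties\text{ for all }i,
\qquad\qquad
\textup{(c2)}\ \ \sum_{i=1}^{\ell}\ind{A_i}\le\frac{\ell}{2}\,\ind{W}
\]
together imply that every $A_i$ is a tie and that equality holds in (c2). It is \textbf{coherent} if it is $m$-coherent for every $m$.
\end{defn}

Thus an incoherent frame is $m$-coherent exactly when its incoherence index, the length of its shortest violation, exceeds $m$. We call a model $m$-coherent when its frame is.

A \textbf{weighting} of a finite set is a real function on its points, extended additively to subsets. A \textbf{measure} is a weighting that is positive at every point. A measure $\mu$ \textbf{agrees} with a frame on $A$ if each of $A$ and $W\setminus A$ is a majority exactly when its weight exceeds $\mu(W)/2$. The frame is \textbf{measurable} if one measure agrees with it on all blocs. By \citet[Lemma~3.3 and Theorem~3.7]{MPa}, a frame is measurable if and only if it is coherent.

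We use coherence only through the first lemma below, and we verify it in our construction through the second.

\begin{lem}[Exchange]\label{lem:exchange}
In a $4$-coherent frame, suppose that $\ind{A_1}+\ind{A_2}\le\ind{A_3}+\ind{A_4}$, with $A_1\in\M$ and $A_2\in\M\cup\Ties$. Then $A_3\in\M$ or $A_4\in\M$.
\end{lem}

\begin{proof}
Otherwise $A_1,A_2,W\setminus A_3,W\setminus A_4$ satisfy (c1) and (c2), although $A_1$ is not a tie.
\end{proof}

\begin{lem}[Local Measures]\label{lem:local}
Suppose that for any $m$ blocs of a frame, some measure agrees with the frame on all of them. Then the frame is $m$-coherent.
\end{lem}

\begin{proof}
Let $A_1,\dots,A_\ell$ satisfy (c1) and (c2), where $\ell\le m$, and let $\mu$ agree with the frame on them. By (c1), each $\mu(A_i)$ is at least $\mu(W)/2$. By (c2), their sum is at most $\ell\mu(W)/2$. So each equals $\mu(W)/2$, and each $A_i$ is a tie. Since every voter has positive weight, (c2) is an equality.
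\end{proof}

For comparison with the main theorem, we record the two easy cases.

\begin{prop}\label{prop:easy}
Satisfiability is NP-complete over the measurable frames and over the $3$-coherent frames. A sentence $\psi$ with a measurable model has one with $O(|\psi|)$ voters.
\end{prop}

\begin{proof}
Both problems are NP-hard, since $\neg\All\neg t$ is satisfiable exactly when the Boolean term $t$ is. Over measurable frames, $\All t$ and $\Most t$ say that the probability of $t$ equals $1$ and exceeds $1/2$, respectively. \citet[Section~2]{FHM} show that satisfiability of Boolean combinations of such conditions is in NP, and that a satisfiable one has a model with linearly many points. Points of probability zero can be deleted.

Now take a $3$-coherent model of $\psi$. Let $\mathcal B$ consist of $W$, the blocs denoted by terms of $\psi$, and their complements, and put $\mathcal F=\mathcal B\cap(\M\cup\Ties)$. Then:
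\begin{enumerate}[(i)]
\item $\emptyset\notin\mathcal F$, and any two disjoint members of $\mathcal F$ are complementary;
\item $\mathcal F$ contains a member of each complementary pair in $\mathcal B$;
\item $\psi$ holds when $\Most t$ is read as ``the complement of $t$ is not in $\mathcal F$.''
\end{enumerate}
These properties persist if we keep just one voter from each non-empty set $A\cap A'$ with $A,A'\in\mathcal B$. This gives a certificate of polynomial size.

Conversely, suppose that (i)--(iii) hold. If neither $A$ nor its complement is in $\mathcal F$, then by (i) one of the two meets every member of $\mathcal F$. Adding that set to $\mathcal F$ preserves (i)--(iii). Continue until every complementary pair is represented, and let the majorities be the sets whose complements are not in $\mathcal F$. In this frame $\M\cup\Ties=\mathcal F$, so (i) gives coherence at lengths one and two. At length three, (c2) would make three non-empty sets pairwise disjoint, hence pairwise complementary, which is impossible.
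\end{proof}

In Sections~\ref{sec:systems}--\ref{sec:weigh}, the integer $m\ge4$ is fixed. All time and space bounds may depend on it.

\section{Systems of Four-Term Equations}\label{sec:systems}

\begin{defn}[Systems]
A \textbf{system} is a finite set of variables with a list of quadruples $(v_1,v_2,v_3,v_4)$ of variables, called \textbf{equations}. Non-empty sets $\Theta_v\subseteq\mathbb R$, one for each variable, \textbf{fit} the system if for each equation there are numbers $\theta_j\in\Theta_{v_j}$ with
\[
\theta_1+\theta_2=\theta_3+\theta_4 .
\]
A \textbf{marking} is a set of variables such that no equation has $v_1,v_2$ marked and $v_3,v_4$ unmarked, or the other way round.
\end{defn}

In a fit, a variable may take a different value at each of its occurrences. In particular, every marking gives a fit: take $\Theta_v=(0,\infty)$ for marked $v$, and $\Theta_v=(-\infty,0)$ otherwise.

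A Boolean circuit $\gamma\colon\{0,1\}^n\times\{0,1\}^2\to\{0,1\}^n$ \textbf{presents} the system whose variables are the strings of length $n$ and whose equations are
\[
\bigl(\gamma(e,0,0),\ \gamma(e,1,1),\ \gamma(e,0,1),\ \gamma(e,1,0)\bigr),
\qquad e\in\{0,1\}^n .
\]
We call $\gamma$ \textbf{solvable} if this system has a marking that contains $1^n$ and omits $0^n$.

\begin{lem}\label{lem:nexp}
Solvability of circuits is NEXPTIME-hard under logarithmic-space reductions.
\end{lem}

\begin{proof}
In the problem \textsc{Succinct 3Sat}, a 3-CNF formula is given by a circuit that maps the number of a clause to its three literals, and one asks whether the formula is satisfiable. This problem is NEXPTIME-hard under logarithmic-space reductions; see \citet{PY} and \citet[Section~20.1]{Papa}.

Take as variables the literals and two constants $\top$ and $\bot$, coded by $1^n$ and $0^n$. Suppose that $\top$ is marked and $\bot$ is not. The equations $(z,\neg z,\top,\top)$ and $(z,\neg z,\bot,\bot)$ then say that exactly one of $z$ and $\neg z$ is marked. Given this, $(l_1,l_2,\neg l_3,\top)$ says that one of the literals $l_1,l_2,l_3$ is marked. A circuit presenting these equations, with unused numbers sent to $(\top,\top,\top,\top)$, is obtained from the given circuit in logarithmic space.
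\end{proof}

\section{The Core Construction}\label{sec:core}

We now turn equations between variables into identities between sets.

\begin{defn}[Boards]
A \textbf{board} is a finite set $R$ of \textbf{places}, covered by \textbf{columns} $E_1,\dots,E_K\subseteq R$ of at most three places each. For $0\le k\le K$ put
\[
\nu_k(T)=\sum_{j=1}^{k}16^{-j}\,|T\cap E_j|,
\qquad \nu=\nu_K,
\qquad b=\sum_{j=1}^{K}16^{-j}.
\]
A \textbf{state} is a subset of $R$ that meets every column exactly once. A \textbf{move} is a pair $\{D,D'\}$ of distinct subsets of $R$ that have the same weight under $\nu$, and are the only subsets with that weight. Sets $T,T'$ \textbf{differ by} this move if $\ind{T'}-\ind{T}=\pm(\ind{D'}-\ind{D})$.
\end{defn}

The weighting $\nu$ is a measure on $R$, and the numbers $|T\cap E_j|$ are the hexadecimal digits of $\nu(T)$. So the states are exactly the sets of weight $b$. Since each digit lies between $0$ and $3$,
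\begin{equation}\label{eq:tail}
0\le\nu(T)-\nu_k(T)<\tfrac15\,16^{-k}.
\end{equation}

\begin{lem}[Wiring Lemma]\label{lem:wiring}
From a circuit $\gamma$ one can compute in logarithmic space a board, a list of moves, and, given a variable $v$, a state $\Phi(v)$. The board has at least as many places as $\gamma$ has gates. Each state $Y$ has a variable $\lambda(Y)$ as its label, with $\lambda(\Phi(v))=v$, and the following hold.
\begin{enumerate}
\item[\textup{(1)}] For each equation $(v_1,v_2,v_3,v_4)$ there are states $Y_1,\dots,Y_4$ with $\ind{Y_1}+\ind{Y_2}=\ind{Y_3}+\ind{Y_4}$ such that each $Y_j$ is joined to $\Phi(v_j)$ by a sequence of listed moves.
\item[\textup{(2)}] Suppose that sets $\Theta_v$ fit the system, and choose at most $m$ states and at most $m$ listed moves. Then there is a weighting $F$ of the places with $F(Y)\in\Theta_{\lambda(Y)}$ for each chosen state $Y$, and $F(D)=F(D')=0$ for each chosen move $\{D,D'\}$.
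\end{enumerate}
\end{lem}

\begin{proof}
We may assume that the gates have fan-in at most two and that the outputs $o_1,\dots,o_n$ are distinct gates. The \emph{nodes} are the gates and the inputs $e_1,\dots,e_n,\alpha,\beta$.

\medskip\noindent\textbf{Registers.} A register has a set of nodes as its \emph{scope}. Its \emph{content} is either blank or an assignment of bits to its scope. Each node has a \emph{checking register}, whose scope is that node with its immediate predecessors. If the node is a gate, only assignments that obey the gate are allowed.

List the non-empty subsets of $\{1,\dots,n\}$ of size at most $2m$ as $I_1,\dots,I_J$, each subset appearing $m+1$ times. Each index $i\le J$ has two \emph{left registers} and one \emph{right register}, with respective scopes
\[
\{e_j:j\in I_i\}\cup\{\alpha\},\qquad
\{e_j:j\in I_i\}\cup\{\beta\},\qquad
\{o_j:j\in I_i\}.
\]

The registers are switched on and off by a fixed schedule. At time $0$, just the left registers are on. In the first phase the checking registers are switched on, one per tick. The second phase has one tick for each $i\le J$, which switches off the two left registers of $i$ and switches on its right register. In the third phase the checking registers are switched off, one per tick.

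A \emph{configuration} consists of a time and a content for each register. The blank registers must be exactly those that are off at that time, and no two contents may give different bits to a node. During the first phase, the left registers determine an input $(e,\alpha,\beta)$, and we take $\gamma(e,\alpha,\beta)$ as the label. During the second, the checking registers determine a correct computation, and its output is the label. During the third, the label is the string determined by the right registers. These rules agree where the phases meet. Let $\Phi(v)$ be the unique configuration at the final time with label $v$.

\medskip\noindent\textbf{The board.} The \emph{primary places} are the times and the pairs consisting of a register and an allowed content. They fall into \emph{groups}: one for the times, and one for each register. Two contents of different registers \emph{conflict} if they disagree on a node. A time conflicts with the blank content of a register that is then on, and with every non-blank content of a register that is then off. A configuration is thus a conflict-free choice of one place from each group.

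Introduce the following columns, in which all non-primary places are new:
\begin{enumerate}[(i)]
\item $\{a,\bar a\}$ for each primary place $a$;
\item $\{a,a',s\}$ for each conflicting pair $a,a'$;
\item for each group $a_1,\dots,a_\ell$, the columns $\{s_j,\bar s_j\}$ for $1\le j<\ell$ and $\{s_{j-1},a_j,\bar s_j\}$ for $1\le j\le\ell$, with $s_0$ and $\bar s_\ell$ omitted.
\end{enumerate}
Regard the places as coordinates. A real vector has sum $1$ on every column if and only if it has sum $1$ on every group and
\begin{equation}\label{eq:affine}
\bar a=1-a,\qquad s=1-a-a',\qquad s_j=a_1+\dots+a_j,\qquad \bar s_j=1-(a_1+\dots+a_j).
\end{equation}
Hence every configuration extends to a unique state, and every state arises in this way. We identify the two.

\medskip\noindent\textbf{The moves.} Fix a tick, from time $t$ to time $t+1$. Choose an old and a new content for each of the at most three registers that it switches. Call $t$ and the old contents the \emph{old places}, and $t+1$ and the new contents the \emph{new places}. We require that no two old places conflict, and that no two new places conflict.

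Let $\delta$ be $-1$ on the old places, $1$ on the new places, and $0$ on the other primary places. Extend $\delta$ by the linear parts of \eqref{eq:affine}. Each formula there involves at most one old and at most one new place, with equal coefficients. So $\delta=\ind{D'}-\ind{D}$ for disjoint sets $D,D'$. As $\delta$ has sum zero on every column, $\nu(D)=\nu(D')$. We list all pairs $\{D,D'\}$ obtained in this way.

To see that such a pair is a move, let $\nu(T)=\nu(D)$. Then $\ind{T}-\ind{D}$ has sum zero on every column. It therefore has sum zero on every group, and is determined by its primary entries. By the columns (i), every primary place in $T$ is old or new. So $T$ contains exactly one of the two times, and exactly one of the two contents of each switched register. The old time conflicts with each new content, and the new time with each old content. The set $D$ meets the column of such a conflict just once, so $T$ cannot contain both conflicting places. Thus the primary places of $T$ are all old or all new, and $T$ is $D$ or $D'$.

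Places, columns and moves are indexed by tuples of bounded length. All of them, and the states $\Phi(v)$, can be printed in logarithmic space.

\medskip\noindent\textbf{Proof of (1).} Given an input $(e,\alpha,\beta)$, fill the registers that are on at each time from the computation of $\gamma$ on that input. Consecutive states differ by listed moves. They lead from a state $Y(e,\alpha,\beta)$ at time $0$ to $\Phi(\gamma(e,\alpha,\beta))$. No left register sees both $\alpha$ and $\beta$, so
\[
\ind{Y(e,0,0)}+\ind{Y(e,1,1)}=\ind{Y(e,0,1)}+\ind{Y(e,1,0)}
\]
on the primary places. By \eqref{eq:affine}, the identity holds on all places.

\medskip\noindent\textbf{Proof of (2).} The chosen states determine at most $m$ strings $e$ and at most $m$ labels. Any $m$ distinct strings are separated by at most $m-1$ coordinates \citep{Bondy}: add coordinates one at a time, each splitting a class of strings not yet separated. So some listed set $I$ separates the strings $e$ from one another, and also the labels from one another. Among the $m+1$ indices $i$ with $I_i=I$, take one whose registers are switched by none of the chosen moves.

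For each string $e$ that occurs, choose $\theta_{\alpha\beta}\in\Theta_{\gamma(e,\alpha,\beta)}$ with $\theta_{00}+\theta_{11}=\theta_{01}+\theta_{10}$. Give weight $\theta_{\alpha0}$ to the content $(e|_I,\alpha)$ of the first left register of $i$, and weight $\theta_{0\beta}-\theta_{00}$ to the content $(e|_I,\beta)$ of the second. These two weights add up to $\theta_{\alpha\beta}$. For each label $v$ that occurs, give the content $v|_I$ of the right register of $i$ some weight in $\Theta_v$. Give all other places weight $0$.

In a chosen state, either the two left registers of $i$ are on or its right register is on, but not both. In either case $F(Y)\in\Theta_{\lambda(Y)}$. The sets in the chosen moves contain no place of non-zero weight.
\end{proof}

\section{A Small Council with Many Thresholds}\label{sec:council}

Suppose that an electorate consists of a council and some further voters. Each way of casting the council's votes determines a family of sets of further voters, namely those that complete it to a majority. We show that a short sentence can impose exponentially many equations on these families.

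Let $Q=\{0,1\}^p$, and call its members \textbf{addresses}. A subset of $Q$ is \textbf{basic} if it is empty or is obtained by fixing at most three coordinates. There are $O(p^3)$ basic sets.

\begin{defn}[Specifications]
A \textbf{specification} of width $p$ is a system together with a list of \textbf{anchors}. An anchor is a condition $B\in\cP_v$ or $B\notin\cP_v$, where $B$ is basic and $v$ is a variable.

A \textbf{weak solution} consists of families $\cP_v\subseteq2^Q$ that satisfy the anchors and, for each equation $(v_1,v_2,v_3,v_4)$, the exchange law
\begin{equation}\label{eq:X}
\ind{T_1}+\ind{T_2}\le\ind{T_3}+\ind{T_4},\ \ T_1\in\cP_{v_1},\ \ T_2\in\cP_{v_2}
\quad\Longrightarrow\quad
T_3\in\cP_{v_3}\ \text{ or }\ T_4\in\cP_{v_4}.
\end{equation}

A \textbf{strong solution} consists of a set $R\subseteq Q$ and families $\cP_v\subseteq2^R$ that satisfy the anchors, with $B\cap R$ in place of $B$, and have the following property. For any $T_1,\dots,T_m\subseteq R$ there is a measure $w$ on $R$ such that the sets of thresholds
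\[
\Theta_v=\bigl\{\theta\in\mathbb R:\ w(T_i)>\theta\text{ whenever }T_i\in\cP_v,\text{ and }w(T_i)<\theta\text{ whenever }T_i\notin\cP_v\bigr\}
\]
are non-empty and fit the system.
\end{defn}

Call a family of specifications $\Sigma_x$, indexed by strings $x$, \textbf{uniform} if its variables are strings of length polynomial in $|x|$, its width (in unary) and anchors can be computed in polynomial time, and its equations can be printed using polynomial work space.

\begin{lem}[Council Lemma]\label{lem:council}
For a uniform family $\Sigma_x$, one can compute in polynomial time sentences $\psi_x$ with the following properties.
\begin{enumerate}
\item[\textup{(1)}] Every $4$-coherent model of $\psi_x$ yields a weak solution of $\Sigma_x$. The model has at least as many voters as there are addresses $r$ for which some $\cP_v$ contains $\{r\}$ but not $\emptyset$.
\item[\textup{(2)}] If $\Sigma_x$ has a strong solution, then $\psi_x$ has an $m$-coherent model.
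\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Passing to a circuit.} With $x$ fixed, a deterministic machine computes in polynomial space the $j$th variable of the $e$th equation from $(e,j)$. Add a variable for each snapshot of this machine. Replace each equation by the quadruple of its four initial snapshots. Add the equation $(c,c,c',c')$ whenever $c'$ is the successor of the snapshot $c$, or $c$ is a halting snapshot with output $c'$. After padding with idle variables and repeated equations, the new system is presented by a circuit computable from $x$ in polynomial time.

A strong solution extends to the new system. Give each snapshot the family of the old variable that the machine eventually outputs from it. Give all remaining variables the family of one fixed old variable. Each new equation then either copies an old one or has four equal families.

In the other direction, suppose that families for the new system satisfy \eqref{eq:X} for every equation and for its reverse $(v_3,v_4,v_1,v_2)$. Taking four equal sets in \eqref{eq:X} gives $\cP_c=\cP_{c'}$ for each added equation. So the families satisfy \eqref{eq:X} for the old equations. We may therefore work with the new system, provided that we prove \eqref{eq:X} for reversed equations as well.

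\medskip\noindent\textbf{The sentence.} Apply Lemma~\ref{lem:wiring} to the circuit. Write $R^\circ$, $\nu^\circ$ and $b^\circ$ for the places, the measure and the weight of a state. The \emph{council} $C$ consists of $R^\circ$, two \emph{chairs} $h,h'$, a \emph{selector} $g_0$, and a selector $g_\Delta$ for each listed move $\Delta$.

Take a predicate for each member of $C$, in a fixed order, and $p$ further predicates. In any model, assign a voter to the first member of $C$ whose predicate it satisfies. If there is none, assign it to the address given by the $p$ further predicates. For $A\subseteq C\sqcup Q$, let $[A]$ be the bloc of voters assigned to members of $A$. When $A\cap Q$ is basic, $[A]$ is denoted by a term of polynomial length. Let $\psi_x$ be the conjunction of the following statements:
\begin{itemize}
\item for each listed move $\Delta$ and each $D\in\Delta$, the bloc $[\{h,g_\Delta\}\cup D]$ is a tie;
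\item for each anchor $B\in\cP_v$, the bloc $[\{h,g_0\}\cup\Phi(v)\cup B]$ is a majority;
\item for each anchor $B\notin\cP_v$, the bloc $[\{h,g_0\}\cup\Phi(v)\cup B]$ is not a majority.
\end{itemize}
Here ``$t$ is a tie'' is the sentence $\neg\Most t\wedge\neg\Most\neg t$.

\medskip\noindent\textbf{Proof of (1).} The map $A\mapsto[A]$ preserves linear identities and inequalities between indicator functions. In a $4$-coherent model of $\psi_x$, define for each state $Y$
\[
\cP(Y)=\bigl\{T\subseteq Q:\ [\{h,g_0\}\cup Y\cup T]\in\M\bigr\},
\qquad\text{and put}\qquad \cP_v=\cP(\Phi(v)).
\]
The anchors hold. Suppose that $\ind{Y'}-\ind{Y}=\ind{D'}-\ind{D}$ for a listed move $\Delta=\{D,D'\}$, and let $T\in\cP(Y)$. Apply Lemma~\ref{lem:exchange} to
\[
[\{h,g_0\}\cup Y\cup T],\quad [\{h,g_\Delta\}\cup D'],\quad [\{h,g_0\}\cup Y'\cup T],\quad [\{h,g_\Delta\}\cup D].
\]
The second and fourth blocs are ties, so $T\in\cP(Y')$. By symmetry $\cP(Y)=\cP(Y')$.

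For an equation, the states $Y_j$ of Lemma~\ref{lem:wiring}(1) therefore satisfy $\cP(Y_j)=\cP_{v_j}$. Lemma~\ref{lem:exchange}, applied to the blocs $[\{h,g_0\}\cup Y_j\cup T_j]$, gives \eqref{eq:X} for the equation and for its reverse. Finally, if some $\cP_v$ distinguishes $\{r\}$ from $\emptyset$, then some voter is assigned to $r$.

\medskip\noindent\textbf{Proof of (2).} Take a strong solution on $R\subseteq Q$, and put $W=C\sqcup R$. Interpret the predicates so that each voter is assigned to itself. Define a weighting $\mu_0$ that vanishes on $R$, equals $\nu^\circ$ on $R^\circ$, and satisfies
\[
\mu_0(g_0)=2-b^\circ,\qquad \mu_0(g_\Delta)=2-\nu^\circ(D)\ \ (D\in\Delta),\qquad \mu_0(h)=\sigma,\qquad\mu_0(h')=4,
\]
where $\sigma$ is the total weight of $R^\circ$ and the selectors. Half of the total weight is $\sigma+2$. A bloc of exactly this weight contains exactly one chair. If that chair is $h$, its other members have weight $2$. They include exactly one selector, since $\nu^\circ(R^\circ)<1$ and each selector weighs more than $1$. So the blocs of half weight are
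\begin{equation}\label{eq:critical}
\{h,g_0\}\cup Y\cup T\quad(Y\text{ a state}),
\qquad\qquad
\{h,g_\Delta\}\cup D\cup T\quad(D\in\Delta),
\end{equation}
where $T\subseteq R$, together with their complements.

Declare blocs of more than half weight to be majorities, and blocs of less than half weight not to be. A bloc of the first kind in \eqref{eq:critical} is a majority exactly when $T\in\cP_{\lambda(Y)}$, and its complement is a majority exactly when $T\notin\cP_{\lambda(Y)}$. A bloc of the second kind is a majority exactly when $T\ne\emptyset$, and its complement never is. This model satisfies $\psi_x$.

Choose any $m$ blocs. Passing to complements if necessary, we may assume that those of half weight have the forms \eqref{eq:critical}. They involve at most $m$ sets $T$, for which the strong solution supplies a measure $w$ and sets $\Theta_v$ that fit the system. They also involve at most $m$ states and moves, for which Lemma~\ref{lem:wiring}(2) then supplies a weighting $F$. Let $\pi$ equal $w$ on $R$, equal $-F$ on $R^\circ$, and vanish on $h$ and the selectors. Choose $\pi(h')$ so that $\pi(W)=0$.

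For small $\eta>0$, the weighting $\mu_0+\eta\pi$ is a measure that agrees with the frame on every bloc not of half weight under $\mu_0$. A chosen bloc of the first kind exceeds half of its total by $\eta\,(w(T)-F(Y))$. As $F(Y)\in\Theta_{\lambda(Y)}$, this is positive if $T\in\cP_{\lambda(Y)}$ and negative otherwise. A chosen bloc of the second kind exceeds half by $\eta\,w(T)$, which is zero for $T=\emptyset$ and positive otherwise. So the measure agrees with the frame on all the chosen blocs, and Lemma~\ref{lem:local} applies.
\end{proof}

\section{Weighing the Electorate Digit by Digit}\label{sec:weigh}

Let $\gamma$ be a circuit, and take its board $R$, columns $E_1,\dots,E_K$ and listed moves from Lemma~\ref{lem:wiring}. In the application these are exponentially large. We describe them by a specification with few anchors.

Fix $p$ with $|R|\le2^{p-2}$, and identify $R$ with a subset of $Q=\{0,1\}^p$ as follows. The first bit of a place tells whether it lies in $\Phi(1^n)$, the second whether it lies in $\Phi(0^n)$, and the remaining bits give its number. Let $B^+$ and $B^-$ be the basic sets on which the first and the second bit, respectively, equal $1$. Then
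\[
B^+\cap R=\Phi(1^n),\qquad B^-\cap R=\Phi(0^n).
\]
The formulas for $\nu_k$ and $\nu$ make sense for all subsets of $Q$, and give weight zero to addresses outside $R$.

Let $\cS$ consist of the basic sets, the basic sets with one address removed, the singletons, the sets that occur in listed moves, and all initial segments of these sets in lexicographic order.

\begin{defn}[The Weighing Specification]
The specification $\Sigma(\gamma,p)$ has a variable $\ast$ and, for $S\in\cS$ and $0\le k\le K$, two \textbf{numerical variables} $\lo_k(S)$ and $\hi_k(S)$. Their \textbf{values} are $\nu_k(S)$ and $\nu_k(S)+16^{-k}$, respectively. The equations are:
\begin{enumerate}[leftmargin=40pt,itemsep=4pt]
\item[(E0)] $(v,v,v,v)$, for every variable $v$;
\item[(E1)] $\bigl(v,\ \lo_K(\emptyset),\ v',\ \hi_K(\emptyset)\bigr)$, for numerical variables such that the value of $v$ is at least the value of $v'$;
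\item[(E2)] for every $k$ and all $S_1,\dots,S_4\in\cS$ with $\ind{S_1}+\ind{S_2}=\ind{S_3}+\ind{S_4}$, both of
\begin{gather*}
\bigl(\lo_k(S_1),\ \lo_k(S_2),\ \lo_k(S_3),\ \hi_k(S_4)\bigr),\\
\bigl(\hi_k(S_1),\ \lo_k(S_2),\ \hi_k(S_3),\ \hi_k(S_4)\bigr);
\end{gather*}
\item[(E3)] $\bigl(\ast,\ \lo_K(D'),\ \ast,\ \hi_K(D)\bigr)$, whenever $\{D,D'\}$ is a listed move, in either order, and whenever $D=\{r\}$ with $r\in Q\setminus R$ and $D'=\emptyset$.
\end{enumerate}
The anchors are $B^+\in\cP_\ast$ and $B^-\notin\cP_\ast$, together with $B\in\cP_{\lo_K(B)}$ and $B\notin\cP_{\hi_K(B)}$ for each basic set $B$.
\end{defn}

A numerical variable of value $c$ is meant to stand for the family of sets of weight at least $c$. The anchors confirm the weights of the basic sets only. The next lemma shows that the equations extend this to every single address. The reason is that the $k$th digit affects at most three addresses, and a basic set can separate any address from three others.

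\begin{lem}[Weighing Lemma]\label{lem:weak}
If $\Sigma(\gamma,p)$ has a weak solution, then $\gamma$ is solvable. In any weak solution, $\cP_{\hi_K(\emptyset)}$ contains $\{r\}$ for every $r\in R$, and does not contain $\emptyset$.
\end{lem}

\begin{proof}
By (E0), each $\cP_v$ is closed under supersets. Applying \eqref{eq:X} for (E1) to the sets $T,\emptyset,T,\emptyset$, and using the anchors for $\emptyset$, we get
\begin{equation}\label{eq:order}
\cP_v\subseteq\cP_{v'}\qquad\text{whenever the value of $v$ is at least the value of $v'$.}
\end{equation}

Call $S\in\cS$ \emph{$k$-large} if $S\in\cP_{\lo_k(S)}$, and \emph{$k$-small} if $S\notin\cP_{\hi_k(S)}$. All values are multiples of $16^{-K}$, so \eqref{eq:tail} gives
\[
\nu_k(S)\le\nu(S)\qquad\text{and}\qquad\nu(S)+16^{-K}\le\nu_k(S)+16^{-k}.
\]
By the anchors and \eqref{eq:order}, every basic set is therefore both $k$-large and $k$-small, for every $k$. In particular this holds for $\emptyset$.

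Suppose that $S''$ is the disjoint union of $S$ and $S'$, all three being in $\cS$. The equations (E2) for $(S,S',S'',\emptyset)$ give rules (a) and (b) below, and those for $(S'',\emptyset,S,S')$ give (c) and (d).
\begin{enumerate}[(a)]
\item If $S$ and $S'$ are $k$-large, then $S''$ is $k$-large.
\item If $S''$ is $k$-small and $S'$ is $k$-large, then $S$ is $k$-small.
\item If $S''$ is $k$-large and $S'$ is $k$-small, then $S$ is $k$-large.
\item If $S$ and $S'$ are $k$-small, then $S''$ is $k$-small.
\end{enumerate}
The family $\cS$ is closed under initial segments. So by (a), a member of $\cS$ is $k$-large if all its singletons are. By (d), the same is true for $k$-small.

We claim that every singleton is $k$-large for $0\le k\le K$, and $k$-small for $1\le k\le K$. The variable $\lo_0(\{r\})$ has value $0$. By \eqref{eq:order} its family contains $\emptyset$, and hence $\{r\}$. This settles $k=0$.

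Let $k\ge1$, and suppose that all singletons are $(k-1)$-large. If $r\notin E_k$, then $\nu_k(\{r\})=\nu_{k-1}(\{r\})$, so $\{r\}$ is $k$-large by \eqref{eq:order}. For every address $r$, choose a basic set $B_r$ that contains $r$ and misses $E_k\setminus\{r\}$. This is possible because $|E_k|\le3$. All singletons of $B_r\setminus\{r\}$ are $k$-large, so that set is $k$-large. Since $B_r$ is $k$-small, (b) shows that $\{r\}$ is $k$-small. This holds for every address, so each set $B_r\setminus\{r\}$ is $k$-small as well. Since $B_r$ is $k$-large, (c) shows that $\{r\}$ is $k$-large. The claim follows.

Thus every member of $\cS$ is $K$-large and $K$-small. For $r\in R$ we have $\nu(\{r\})\ge16^{-K}$, so \eqref{eq:order} and the anchor for $\emptyset$ give the second assertion of the lemma.

Now let $(D,D')$ be as in (E3), and suppose that $T\in\cP_\ast$ and $\ind{T}+\ind{D'}=\ind{T'}+\ind{D}$. Since $D'$ is $K$-large and $D$ is $K$-small, \eqref{eq:X} gives $T'\in\cP_\ast$. So membership in $\cP_\ast$ is preserved by listed moves, and by deleting addresses outside $R$. The anchor for $B^+$ therefore gives $\Phi(1^n)\in\cP_\ast$. The anchor for $B^-$ and closure under supersets give $\Phi(0^n)\notin\cP_\ast$.

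Mark a variable $v$ of $\gamma$ when $\Phi(v)\in\cP_\ast$. For an equation of $\gamma$, take the states $Y_j$ of Lemma~\ref{lem:wiring}(1). Then $Y_j\in\cP_\ast$ exactly when $v_j$ is marked. The law \eqref{eq:X} for $(\ast,\ast,\ast,\ast)$, applied to $Y_1,Y_2,Y_3,Y_4$ and to $Y_3,Y_4,Y_1,Y_2$, excludes the two forbidden patterns. So $\gamma$ is solvable.
\end{proof}

The values in an equation (E2) do not balance: the right side exceeds the left by $16^{-k}$. In the converse direction this excess is absorbed by the gap that \eqref{eq:tail} leaves below each multiple of $16^{-k}$.

\begin{lem}[Rounding Lemma]\label{lem:strong}
If $\gamma$ is solvable, then $\Sigma(\gamma,p)$ has a strong solution.
\end{lem}

\begin{proof}
Fix a marking that contains $1^n$ and omits $0^n$. For a numerical variable $v$ of value $c$, put $\cP_v=\{T\subseteq R:\nu(T)\ge c\}$. Let $\cP_\ast$ consist of the sets $T\subseteq R$ with $\nu(T)>b$ and the states whose labels are marked. The anchors hold.

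Choose $T_1,\dots,T_m\subseteq R$. By the definition of a move, each $T_i$ occurs in at most one move. Apply Lemma~\ref{lem:wiring}(2), with the fit given by the marking, to the states among the $T_i$ and the listed moves in which some $T_i$ occurs. The resulting weighting $F$ is positive on the chosen states with marked labels, negative on the other chosen states, and zero on both sets of each chosen move. Put $w=\nu+\eta F$, with $\eta>0$ so small that
\[
|w(T)-\nu(T)|<\tfrac1{20}\,16^{-K}\qquad\text{for all }T\subseteq R.
\]
Then $w$ is a measure. We show that the associated sets $\Theta_v$ fit the system.

Suppose that the value $c$ of $v$ is a multiple of $u=16^{-k}$, where $0\le k\le K$. If $\nu(T)\ge c$, then $w(T)>c-u/4$. If $\nu(T)<c$, then $\nu_k(T)\le c-u$, and \eqref{eq:tail} gives $w(T)<c-u+u/5+u/20=c-3u/4$. Hence
\begin{equation}\label{eq:gap}
\bigl[\,c-\tfrac34u,\ c-\tfrac14u\,\bigr]\subseteq\Theta_v .
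\end{equation}
By the choice of $F$, we have $w(T_i)>b$ if $T_i\in\cP_\ast$, and $w(T_i)<b$ otherwise. So $\Theta_\ast$ contains an open interval around $b$. All the sets $\Theta_v$ are thus non-empty, which takes care of (E0).

For (E1), let $c\ge c'$ be the values of $v$ and $v'$, and put $u=16^{-K}$. Every negative number belongs to $\Theta_{\lo_K(\emptyset)}$. With \eqref{eq:gap}, we obtain the solution
\[
\bigl(c-\tfrac14u\bigr)+\bigl(c'-c-\tfrac14u\bigr)=\bigl(c'-\tfrac34u\bigr)+\tfrac14u .
\]

For (E2), the four values $c_j$ are multiples of $u=16^{-k}$, and $c_1+c_2+u=c_3+c_4$. By \eqref{eq:gap}, we obtain the solution
\[
\bigl(c_1-\tfrac14u\bigr)+\bigl(c_2-\tfrac14u\bigr)=\bigl(c_3-\tfrac34u\bigr)+\bigl(c_4-\tfrac34u\bigr).
\]

For (E3), put $c=\nu(D)=\nu(D')$. If $\{D,D'\}$ is a listed move, a set $T_i$ with $\nu(T_i)=c$ is $D$ or $D'$, and then the move was chosen. In the remaining case $c=0$, and such a set is empty. Either way, $\nu(T_i)=c$ implies $w(T_i)=c$. For every other $T_i$, the numbers $w(T_i)$ and $\nu(T_i)$ lie strictly on the same side of $c$. So for small $\varepsilon>0$ we have $c-\varepsilon\in\Theta_{\lo_K(D')}$, $c+\varepsilon\in\Theta_{\hi_K(D)}$ and $b\pm\varepsilon\in\Theta_\ast$. This gives the solution
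\[
(b+\varepsilon)+(c-\varepsilon)=(b-\varepsilon)+(c+\varepsilon).\qedhere
\]
\end{proof}

\section{The Complexity of Bounded Coherence}

\begin{thm}\label{thm:main}
Let $m\ge4$, and let $L$ be a language in 2-NEXPTIME. From a string $x$ one can compute in polynomial time a sentence $\psi_x$ such that:
\begin{enumerate}
\item[\textup{(1)}] if $x\in L$, then $\psi_x$ has an $m$-coherent model;
\item[\textup{(2)}] if $x\notin L$, then $\psi_x$ has no $4$-coherent model;
\item[\textup{(3)}] every $4$-coherent model of $\psi_x$ has at least $2^{|x|}$ voters.
\end{enumerate}
\end{thm}

\begin{proof}
Padding each string $x$ to length $2^{P(|x|)}$, for a suitable polynomial $P$, turns $L$ into a language in NEXPTIME. Logarithmic space in the padded length is polynomial space in $|x|$. So by Lemma~\ref{lem:nexp}, a machine with polynomial work space can print a circuit $\gamma_x$ that is solvable exactly when $x\in L$. By adding idle gates, we ensure that $\gamma_x$ has at least $2^{|x|}$ gates.

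The board $R$ of $\gamma_x$ is computed from $\gamma_x$ in logarithmic space. So it too can be printed from $x$ in polynomial space, by recomputing bits of $\gamma_x$ as they are needed. Fix a polynomial $p=p(|x|)$ with $|R|\le2^{p-2}$, and put $\Sigma_x=\Sigma(\gamma_x,p)$.

We check that this family is uniform. The family $\cS$ and the number $K$ have size $2^{|x|^{O(1)}}$, and $\cS$ can be listed in polynomial space. The identities in (E2) are tested address by address, and the comparisons in (E1) digit by digit. So the equations can be printed in polynomial space. Number the variables so that $\ast$ comes first, followed by $\lo_K(B)$ and $\hi_K(B)$ for the basic sets $B$ in a standard order. Then the list of $O(p^3)$ anchors depends only on $p$, and is computable in polynomial time.

Let $\psi_x$ be the sentence given by Lemma~\ref{lem:council}. If $x\in L$, then $\Sigma_x$ has a strong solution by Lemma~\ref{lem:strong}, so $\psi_x$ has an $m$-coherent model. Conversely, a $4$-coherent model of $\psi_x$ yields a weak solution. By Lemma~\ref{lem:weak}, the circuit $\gamma_x$ is then solvable, so $x\in L$. The second assertion of that lemma, with Lemma~\ref{lem:council}(1), shows that the model has at least $|R|\ge2^{|x|}$ voters.
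\end{proof}

Because $m$ is arbitrary in (1), while (2) and (3) need only length four, the theorem applies to all finite axiomatizations that lie in between.

\begin{cor}[Finite Axiomatizations Are 2-NEXPTIME-Complete]\label{cor:main}
Let $\mathbf K$ be the class of frames axiomatized by a finite set $\Gamma$ of sentences. Suppose that $\mathbf K$ contains every measurable frame and that every frame in $\mathbf K$ is $4$-coherent. Then:
\begin{enumerate}
\item[\textup{(1)}] Satisfiability over $\mathbf K$ is 2-NEXPTIME-complete.
\item[\textup{(2)}] For each $n$ there is a sentence of length polynomial in $n$ that is satisfiable over $\mathbf K$, but only in frames with at least $2^n$ voters.
\item[\textup{(3)}] There is $\varepsilon>0$ with the following property. In any proof system that is sound and complete for validity over $\mathbf K$, and whose proofs can be checked in polynomial time, infinitely many theorems $\varphi$ have no proof of length at most $2^{2^{|\varphi|^\varepsilon}}$.
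\end{enumerate}
In particular, these statements hold for the class of $m$-coherent frames, for each fixed $m\ge4$.
\end{cor}

\begin{proof}
Given a model and $r$ predicates, form its \emph{quotient} by merging voters who agree on these predicates. A set of merged voters is a majority when its union was one. The quotient has at most $2^r$ voters and satisfies the same sentences in those predicates. Its blocs correspond to blocs of the original frame, so it inherits both $m$-coherence and membership in $\mathbf K$.

Let $\Gamma$ use $r_0$ predicates. Choose $m\ge4$ at least as large as the index of each of the finitely many incoherent frames on at most $2^{r_0}$ voters. Then every $m$-coherent frame belongs to $\mathbf K$. Indeed, if a sentence of $\Gamma$ failed in such a frame, it would fail in an $m$-coherent quotient with at most $2^{r_0}$ voters. That quotient would be coherent, hence measurable, contrary to the hypothesis. Theorem~\ref{thm:main} for this $m$ shows that $\psi_x$ is satisfiable over $\mathbf K$ exactly when $x\in L$.

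This proves hardness in (1). For the upper bound, let $\psi$ have $r$ predicates. Guess a model of $\psi$ with at most $2^r$ voters, listing its majorities, and check $\Gamma$ under each of the at most $2^{r_02^r}$ interpretations. For (2), let $L$ be the set of all strings, take $|x|=n$, and use Theorem~\ref{thm:main}(3).

For (3), let $L$ consist of the codes $x$ of nondeterministic machines that accept $x$ within $2^{2^{2|x|}}$ steps, where every machine has arbitrarily long codes. Then $L$ is in 2-NEXPTIME. By diagonalization, its complement is not accepted in nondeterministic time $2^{O(2^{|x|})}$. Choose $\varepsilon>0$ with $|\neg\psi_x|^\varepsilon\le|x|$ for all long $x$. If all but finitely many theorems had proofs within the stated bound, then guessing a proof of $\neg\psi_x$ would accept the complement of $L$ in that time.

Finally, the $m$-coherent frames are axiomatized by the instances of the coherence scheme of \citet{MPa} of lengths $1,\dots,m$, with distinct predicates as their terms.
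\end{proof}

The time hierarchy theorem shows that no problem in NP is hard for 2-NEXPTIME. Proposition~\ref{prop:easy} and Corollary~\ref{cor:main} therefore imply that the measurable frames are not finitely axiomatizable, which is Corollary~7.3 of \citet{MPb}.

\section{Conclusion and Future Directions}

A finite truncation of the coherence scheme is easier to state than the scheme itself. From length four on, however, it is provably much harder to use. Satisfiability rises from NP to 2-NEXPTIME, and small models no longer suffice. Both effects persist when finitely many sound axioms are added.

The proof shows where the difficulty comes from. Four blocs are enough to add and subtract weights, so a $4$-coherent frame must respect arbitrarily long calculations. An $m$-coherent frame may nevertheless use a different measure for each choice of $m$ blocs. It can therefore round its results between steps, and repeated rounding lets polynomially many judgments fix exponentially many weights. Two questions remain open.

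\begin{enumerate}[label=\textbf{\arabic*.},itemsep=8pt,topsep=8pt]
\item \textbf{Growing Lengths.} Let the bound $m$ grow with the length of the sentence. Once $m$ reaches the largest index of an incoherent frame on $2^{|\psi|}$ voters, the quotient argument shows that $\psi$ has an $m$-coherent model only if it has a measurable one. Our reduction is polynomial only for fixed $m$. At what rate of growth does the complexity fall back to NP?

\item \textbf{Comparative Probability.} Is satisfiability also 2-NEXPTIME-complete for the logic of comparisons between events, when only de Finetti's axioms or finitely many cancellation conditions are assumed? Our rounding uses the fact that the digits of a bloc are non-negative. A comparison involves the difference of two blocs, so the gaps in \eqref{eq:gap} are no longer available in the same form.
\end{enumerate}

\end{document}
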